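\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,float}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\sX}{{\mathsf X}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sg}{{\mathsf g}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\word}{word}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
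\allowdisplaybreaks

\begin{document}
\title{Minimax Rates for Kernel Based Inverse Reinforcement Learning in Stationary Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an equilibrium of a discounted stationary mean-field game (MFG) from finitely many expert trajectories, when the unknown reward lies in the unit ball of a reproducing kernel Hilbert space (RKHS). The expert's mean-field distribution and feature expectation determine an equilibrium, and both can be estimated at the rate $n^{-1/2}$ from $n$ effective samples. We show that an equilibrium nevertheless cannot be learned at this rate. Let $\beta$ be the discount factor, $\rho$ the mixing rate of the expert, and $\alpha=\log\beta/\log(\beta\rho)$. For bounded mean-field coupling, the minimax exploitability over all finite games is of exact order $n^{-(1-\alpha)/2}$. Over games with $A$ actions, it is of order $(\min\{D,n\}^{\alpha}/n)^{1/2}$ up to a logarithmic factor, where $D=\log A/(1-\beta)$. The lower bounds hold for every estimator and for any number and length of trajectories. The upper bounds are attained by minimizing a certificate of equilibrium. Revealing the exact mean-field distribution restores the rate $n^{-1/2}$, whereas revealing the exact feature expectation leaves the exponent unchanged. The slow rate already occurs for the Gaussian kernel.
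\end{abstract}

\noindent\textbf{Keywords}: Discounted reward, exploitability, inverse reinforcement learning, mean-field games, minimax lower bounds, reproducing kernel Hilbert spaces.

\section{Introduction}

Mean-field games (MFGs) replace a game among many agents by the problem of one agent who faces the state distribution of the others \cite{HuMaCa06,LaLi07}. A stationary mean-field equilibrium (MFE) consists of a policy and a distribution such that the policy is optimal against the distribution and leaves it invariant \cite{AdJoWe15}. With discounted rewards, these two requirements refer to different time scales. Optimality concerns the planning horizon of an agent, while invariance concerns the long run of the population.

Inverse reinforcement learning (IRL) seeks such an equilibrium when the reward is unknown and expert demonstrations are available. Anahtarci, Kariksiz, and Saldi developed maximum causal entropy IRL for this model, first with linear rewards \cite{AnKaSa25} and then with rewards in a reproducing kernel Hilbert space (RKHS) \cite{source}. An average-reward version appears in \cite{Alkir26}. The method of \cite{source} returns an exact MFE provided that two statistics of the expert are known exactly, namely the mean-field distribution and the feature expectation. That paper suggests that smoothness of its log-likelihood objective gives robustness to errors in these statistics. It leaves open a finite-sample analysis in terms of the number of trajectories, their lengths, and the complexity of the RKHS.

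Existing results point to the square-root rate. For a single agent with a fixed initial distribution, the loss in value is bounded by the error in the feature expectation \cite{AbNg04,SySc07}, and lower bounds for imitation are given in \cite{Raj20,MoNeVi25}. Fast rates for finite-horizon entropy-regularized IRL with linear rewards are proved in \cite{ScKa26}. In finite-horizon MFGs, \cite{Ram23} proposes exploitability as the measure of imitation error and bounds it by policy or occupancy errors, and \cite{LaLa26} treats common noise. The closest statistical work is \cite{Liao26}, which studies stationary and non-stationary entropy-regularized MFGs with finite-dimensional linear rewards. It establishes the square-root rate, with a matching exponent from below, for estimating the reward parameter or its identified set. Its bounds depend on the number of states and on conditioning constants. To our knowledge, no earlier work determines what is achievable for a stationary equilibrium uniformly in the size of the game, which is the regime that motivates kernel methods.

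We determine this rate, and it is not the square-root rate. Its exponent varies continuously with the ratio of the two time scales above. Our contribution has four parts: (i) a lower bound: if the discount factor is $\beta$ and the expert mixes at the geometric rate $\rho$, then every estimator based on $n$ effective samples has worst-case exploitability at least of order $n^{-\log\rho/(2\log(\beta\rho))}$, and we give the corresponding bound for each fixed number of actions (Theorem~\ref{thm:lower}); (ii) an estimator that attains the first bound up to a constant and the second up to a logarithm, also when rewards and transitions depend on the population (Theorem~\ref{thm:upper}); (iii) a separation between the two statistics assumed in \cite{source}: the exact feature expectation does not improve the exponent, while the exact mean-field distribution improves it to $1/2$ (Theorems~\ref{thm:lower} and~\ref{thm:known}); and (iv) an example showing that the error in the maximum entropy policy itself admits no vanishing bound in terms of the sample size and the RKHS complexity alone (Proposition~\ref{prop:unstable}).

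The exponent has a simple explanation. Suppose that agents are replaced with probability $1-\rho$ at each step, and that a deviation from the expert leads after $t$ steps to a profitable opportunity. A reward difference of order $(\beta\rho)^t$ is enough to deter the expert from deviating, so the data never show how to use the opportunity. A learner who misses this small difference sends a fraction of order $\rho^t$ of the population to an opportunity that it cannot use. Differences of order $n^{-1/2}$ can be hidden from the learner, and solving $(\beta\rho)^t=n^{-1/2}$ for $\rho^t$ gives the rate.

Finally, we show that the slow rate occurs for the Gaussian kernel used in the experiment of \cite{source}. For $\beta=\rho=0.9$, the minimax rate with that kernel is $n^{-1/4}$.

\section{Preliminaries}

We use the model of \cite{source}. The state space $\sX$ and the action space $\sA$ are finite, and $A\triangleq|\sA|\ge2$. For a population distribution $\mu\in\cP(\sX)$, the transition probability is $p(\cdot|x,a,\mu)$ and the reward is $r(x,a,\mu)\ge0$. The reward belongs to the RKHS $\cH$ of a kernel $k$ on $\sX\times\sA\times\cP(\sX)$ with feature map $\Phi(z)=k(\cdot,z)$. Norms and inner products without a subscript are those of the ambient Hilbert space, $\log$ is the natural logarithm, and $[m]\triangleq\{1,\dots,m\}$. For a signed measure $\nu$ and a function $F$ on $\sX$, we write $\nu F\triangleq\sum_x\nu(x)F(x)$.

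A policy is a map $\pi:\sX\to\cP(\sA)$. It induces the transition matrix
$P_{\pi,\mu}(x,y)\triangleq\sum_a\pi(a|x)p(y|x,a,\mu)$,
and the pair $(\pi,\mu)$ is called \emph{consistent} if $\mu P_{\pi,\mu}=\mu$. With the mean-field term fixed at $\mu$, define the normalized feature expectation and, for $h\in\cH$, the regret by
\begin{align*}
\psi_{\pi,\mu}(x)&\triangleq(1-\beta)\,E^{\pi}\bigg[\sum_{s=0}^\infty\beta^s\,\Phi(x(s),a(s),\mu)\,\bigg|\,x(0)=x\bigg],\\
R^h_{\pi,\mu}(x)&\triangleq\max_{\pi'}\,\langle h,\psi_{\pi',\mu}(x)-\psi_{\pi,\mu}(x)\rangle\ \ge 0.
\end{align*}
By the reproducing property, $R^h_{\pi,\mu}=(1-\beta)(V^*-V^\pi)$, where $V^*$ and $V^\pi$ are the optimal value function and the value function of $\pi$ for the reward $h(\cdot,\cdot,\mu)$. Subtracting the Bellman equation for $V^\pi$ from the Bellman inequality for $V^*$ gives
\begin{equation}\label{eq:super}
\beta\,P_{\pi,\mu}R^h_{\pi,\mu}\le R^h_{\pi,\mu}.
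\end{equation}

\begin{definition}
The (normalized) exploitability of a consistent pair $(\pi,\mu)$ under the reward $r$ is
$\cE_r(\pi,\mu)\triangleq\mu R^r_{\pi,\mu}$.
The pair is a mean-field equilibrium if $\cE_r(\pi,\mu)=0$.
\end{definition}

Since one policy is optimal from all states at once, $\cE_r(\pi,\mu)$ is $1-\beta$ times the largest gain available to an agent with $x(0)\sim\mu$ who deviates from $\pi$. Hence this is the equilibrium notion of \cite{source}.

An \emph{environment} is a tuple $(\sX,\sA,p,k)$, and it is known to the learner. An \emph{expert} is a triple $(r_E,\pi_E,\mu_E)$ in which $(\pi_E,\mu_E)$ is an MFE under $r_E$, and it is unknown. We abbreviate $P_{\pi_E,\mu_E}$, $\psi_{\pi_E,\mu_E}$, and $R^h_{\pi_E,\mu_E}$ to $P_E$, $\psi_E$, and $R^h_E$. The expert's feature expectation is
\[
\phi_E\triangleq\mu_E\psi_E=\sum_{x,a}\mu_E(x)\,\pi_E(a|x)\,\Phi(x,a,\mu_E),
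\]
which equals $(1-\beta)\langle\Phi\rangle_{\pi_E,\mu_E}$ in the notation of \cite{source}.

\begin{assumption}\label{ass}
We have $\beta,\rho\in[1/2,1)$ and $M\ge2$, and the following conditions hold.
\begin{enumerate}[(i)]
\item $k(z,z)\le1$ for all $z$, and $\|r_E\|\le1$.
\item $\|\Phi(x,a,\mu)-\Phi(x,a,\mu')\|\le L_\Phi\|\mu-\mu'\|_2$ and $\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\mu')\|_1\le L_p\|\mu-\mu'\|_2$ for all $x,a,\mu,\mu'$, where $L_\Phi+\beta L_p/(1-\beta)\le\ell$.
\item $\|P_E^s(x,\cdot)-\mu_E\|_1\le M\rho^s$ for all $s\ge0$ and $x\in\supp\mu_E$.
\end{enumerate}
\end{assumption}

The constant $\ell\ge0$ measures the mean-field coupling. Let $\delta=\max_x\|\psi_{\pi,\mu}(x)-\psi_{\pi,\mu'}(x)\|$. Since $\|\psi_{\pi,\mu}(x)\|\le1$, the Bellman equation for $\psi$ gives $\delta\le((1-\beta)L_\Phi+\beta L_p)\|\mu-\mu'\|_2+\beta\delta$. Therefore,
\begin{equation}\label{eq:lip}
\|\psi_{\pi,\mu}(x)-\psi_{\pi,\mu'}(x)\|\le\ell\,\|\mu-\mu'\|_2 .
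\end{equation}

The dataset $\cD=\{(x_i(s),a_i(s))_{s=0}^{T_i}\}_{i=1}^d$ consists of $d\ge1$ independent expert trajectories started from $\mu_E$. We define the effective sample size and the remaining parameters by
\[
n\triangleq\sum_{i=1}^d\big(1+(1-\rho)T_i\big),\quad
\gamma\triangleq\beta\rho,\quad
\alpha\triangleq\frac{\log\beta}{\log\gamma},\quad
D\triangleq\frac{\log A}{1-\beta},\quad
D_n\triangleq\min\{D,n\}.
\]
Thus $\alpha\in(0,1)$, $\beta=\gamma^\alpha$, $\rho=\gamma^{1-\alpha}$, and $D_n\ge1$. For $\gamma\in[1/4,1)$ we have $\alpha(1-\gamma)\le1-\gamma^\alpha\le\alpha\log(1/\gamma)\le2\alpha(1-\gamma)$. We record this together with another elementary bound:
\begin{equation}\label{eq:alpha}
\alpha\le\frac{1-\beta}{1-\gamma}\le2\alpha,\qquad y^y\ge e^{-1/e}>\frac23\quad\text{for }y>0.
\end{equation}

\section{Finite-Sample IRL Problem}

This section defines the minimax risks and states the main result.

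The problem $\mathbf{(OPT_1)}$ of \cite{source} maximizes the discounted causal entropy over all policies $\pi$ such that $(\pi,\mu_E)$ is consistent and $\mu_E\psi_{\pi,\mu_E}=\phi_E$. Its solution forms an MFE with $\mu_E$ \cite[Proposition 3.1]{source}. So the exploitability can be made zero when $\mu_E$ and $\phi_E$ are both given. We ask what is possible when one or both must be replaced by data.

An \emph{estimator} is a possibly randomized map from $\cD$ to a consistent pair $(\hat\pi,\hat\mu)$. It may use the environment and the constants in Assumption~\ref{ass}. It is not required to approximate the expert, since any approximate equilibrium under $r_E$ is acceptable. For fixed $\beta,\rho,M,\ell,A,d$ and $T_1,\dots,T_d$, define
\[
\cR\triangleq\sup_{\text{environments}}\ \inf_{\text{estimators}}\ \sup_{\text{experts}}\ E\big[\cE_{r_E}(\hat\pi,\hat\mu)\big],
\]
where environments have $A$ actions and any finite number of states, and Assumption~\ref{ass} holds. Define $\cR^{\phi}$ and $\cR^{\mu}$ in the same way for estimators that are also given $\phi_E$ or $\mu_E$, respectively.

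\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a constant $C$ depending only on $M$ such that
\begin{align}
c\,\sqrt{\frac{D_n^{\alpha}}{n}}\ \le\ \cR\ &\le\ C(1+\ell)\sqrt{\frac{D_n^{\alpha}}{n}}\,\Big(\log\frac{en}{D_n}\Big)^{\alpha},\label{eq:main1}\\
c\,\alpha\,\sqrt{\frac{D_n^{\alpha}}{n}}\ \le\ \cR^{\phi}\ &\le\ C(\alpha+\ell)\sqrt{\frac{D_n^{\alpha}}{n}}\,\Big(\log\frac{en}{D_n}\Big)^{\alpha},\label{eq:main2}\\
\frac{c}{\sqrt n}\ \le\ \cR^{\mu}\ &\le\ \frac{C}{\sqrt n}.\label{eq:main3}
\end{align}
\end{theorem}

\begin{proof}
The lower bounds in \eqref{eq:main1} and \eqref{eq:main2} are Theorem~\ref{thm:lower}, and the upper bounds are Theorem~\ref{thm:upper}. Statement \eqref{eq:main3} is Theorem~\ref{thm:known}.
\end{proof}

\begin{remark}
Fix $M$ and $\ell$. The function $y\mapsto\sqrt y\log(en/y)$ is at most $2\sqrt n$ on $[1,n]$, and $D_n=n$ for large $A$. Hence the supremum of $\cR$ over $A$ is of order exactly $n^{-(1-\alpha)/2}$. Every exponent in $(0,1/2)$ occurs. More generally, $\sqrt{D_n^\alpha/n}\le\varepsilon$ holds if and only if
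\[
n\ \ge\ \min\bigg\{\Big(\frac{\log A}{1-\beta}\Big)^{\alpha}\varepsilon^{-2},\ \ \varepsilon^{-2-2\log\beta/\log\rho}\bigg\}.
\]
In terms of the horizon $t_{\rm hor}=1/\log(1/\beta)$ and the mixing time $t_{\rm mix}=1/\log(1/\rho)$, the exponent is $\alpha=t_{\rm mix}/(t_{\rm mix}+t_{\rm hor})$. Even with two actions, the sample complexity thus contains a fractional power of the horizon, which is absent when $\mu_E$ is known.
\end{remark}

\section{Renewal Games and the Lower Bound}

This section constructs the hard instances. A \emph{renewal game} is specified by a map $f:\sX\times\sA\to\sX$ and a set $I\subset\sX$ of entry states. Its transition probability is
\[
p(\cdot|x,a,\mu)=\rho\,\delta_{f(x,a)}+(1-\rho)\,\nu_0,
\]
where $\nu_0$ is uniform on $I$. Regeneration of this kind is a common way to model turnover in a population; see, e.g., \cite{IyJoSu14}. The \emph{life} of an agent under $\pi$ is the process without renewals: $y_0\sim\nu_0$, $a_s\sim\pi(\cdot|y_s)$, and $y_{s+1}=f(y_s,a_s)$. We call $s$ the age.

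For a reward $r(x,a)$ that does not depend on $\mu$, let $U$ be the solution of $U(x)=\max_a\{r(x,a)+\gamma U(f(x,a))\}$, and define the \emph{gap}
\[
\Delta(x,a)\triangleq U(x)-r(x,a)-\gamma U(f(x,a))\ge0 .
\]
The next result shows that gaps are computed with the discount $\gamma$ but are charged with the weaker discount $\rho$.

\begin{proposition}\label{prop:renewal}
In a renewal game, every policy $\pi$ has the unique invariant distribution $\mu_\pi=(1-\rho)\sum_{s\ge0}\rho^s\Law(y_s)$. Its transition matrix $P$ satisfies $\|P^s(x,\cdot)-\mu_\pi\|_1\le2\rho^s$ for all $x$ and $s$. Moreover,
\begin{equation}\label{eq:gap}
\cE_r(\pi,\mu_\pi)=(1-\rho)\sum_{s=0}^\infty\rho^s\,E^\pi[\Delta(y_s,a_s)].
\end{equation}
\end{proposition}

\begin{proof}
Invariance of $\mu_\pi$ follows by substitution. Two copies of the chain with common renewals coincide after the first renewal, which gives the mixing bound and uniqueness. The function $V^*=U+\frac{\beta(1-\rho)}{1-\beta}\nu_0U$ satisfies
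\[
V^*(x)-r(x,a)-\beta\sum_y p(y|x,a,\mu)V^*(y)=\Delta(x,a).
\]
Since $\min_a\Delta(x,a)=0$, it is the optimal value function. Integrating the identity against $\mu_\pi(x)\pi(a|x)$ and using invariance turns its left side into $(1-\beta)\mu_\pi(V^*-V^\pi)$. This proves \eqref{eq:gap}.
\end{proof}

Fix a surjection $\sgn:\sA\to\{\pm1\}$. Our experts are indexed by $(w,\sigma)\in\{\pm1\}^I\times\{\pm1\}$. We say that a life has the \emph{wrong sign} if $\sgn(a_0)\ne w_{y_0}$. The following is a form of the unvisited-state argument used in imitation learning \cite{Raj20}.

\begin{proposition}\label{prop:guess}
Suppose that $|I|\ge2n$ and that the life of the expert $(w,\sigma)$ from each entry state $i$ is a function of $(i,w_i)$ only. Draw $(w,\sigma)$ uniformly, generate $\cD$, apply any estimator, and generate a new life under $\hat\pi$. Then this life has the wrong sign with probability at least $1/4$, and $\sigma$ is independent of the pair formed by $w$ and this life.
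\end{proposition}

\begin{proof}
A stationary trajectory is generated by drawing an entry state and a geometric age at time $0$, and then drawing a new entry state with probability $1-\rho$ at each transition. Let $\Xi$ collect these variables for all trajectories, and let $I_\Xi$ be the set of entry states drawn. Then $\Xi$ is independent of $(w,\sigma)$, $E|I_\Xi|\le n$, and $\cD$ is a function of $\Xi$ and $(w_i)_{i\in I_\Xi}$. The independence claim follows. The new entry state $y_0$ lies outside $I_\Xi$ with probability at least $1/2$. On this event, $w_{y_0}$ is uniform given $(\Xi,\cD,y_0,a_0)$.
\end{proof}

To specify kernels, we use a map $\varphi$ from $\sX\times\sA$ to the unit ball of a Euclidean space, and set
\begin{equation}\label{eq:kernel}
k\big((x,a,\mu),(x',a',\mu')\big)=\frac{1+\langle\varphi(x,a),\varphi(x',a')\rangle}{2},\qquad
r_\theta(x,a)=\frac{1+\langle\theta,\varphi(x,a)\rangle}{2}.
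\end{equation}
This kernel has the feature representation $(1,\varphi)/\sqrt2$. So for $\|\theta\|\le1$ we have $r_\theta\ge0$ and $\|r_\theta\|^2\le(1+\|\theta\|^2)/2\le1$. By Proposition~\ref{prop:renewal}, such games satisfy Assumption~\ref{ass} with $M=2$ and $\ell=0$. We call $\langle\theta,\varphi\rangle$ the \emph{payoff}. The gaps of $r_\theta$ are half of those of the payoff.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $A\ge2$, $d\ge1$, and $T_1,\dots,T_d\ge0$,
\[
\cR\ge c\sqrt{D_n^\alpha/n}\qquad\text{and}\qquad\cR^\phi\ge c\,\alpha\sqrt{D_n^\alpha/n}.
\]
Both bounds are witnessed by renewal games with $M=2$ and $\ell=0$.
\end{theorem}

\begin{proof}
We first choose the parameters. Let
\[
K=\Big\lceil\frac1{1-\gamma}\Big\rceil,\qquad m=\min\big\{K\lfloor\log_2A\rfloor,\lceil n\rceil\big\},\qquad G=\lceil2n/m\rceil .
\]
Then $2n\le Gm\le4n$. Since $\gamma\ge1/4$ and $\gamma^{1/(1-\gamma)}$ is increasing, we have $1/26\le\gamma^K\le e^{-1}$. Since $A^K\ge2^m$, we can fix a surjection $\word:\sA^K\to\{\pm1\}^m$.

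The two bounds use different weights $\kappa_s\in[-1,1]$:
\[
\begin{array}{lll}
\text{for }\cR: & \zeta=1, & \kappa_s=1_{\{s<K\}},\\[2pt]
\text{for }\cR^\phi: & \zeta=\alpha, & \kappa_s=\rho^K1_{\{s<K\}}-1_{\{K\le s<2K\}}.
\end{array}
\]
Write $\kappa(z)=\sum_{s\ge0}\kappa_sz^s$. In the second case $\kappa(z)=(\rho^K-z^K)(1-z^K)/(1-z)$. Thus $\kappa(\rho)=0$, while $\rho^K-\gamma^K=\gamma^K(\gamma^{-\alpha K}-1)\ge\gamma^K(e^\alpha-1)\ge\alpha\gamma^K$. Using $1-\gamma^K\ge1/2$, we obtain in both cases
\begin{equation}\label{eq:kappa}
2(1-\gamma)\,\kappa(\gamma)\ge\zeta\gamma^K .
\end{equation}
Finally, let $t=2K+\lceil\log(\sqrt m/\zeta)/\log(1/\gamma)\rceil$. Then
\begin{equation}\label{eq:delay}
\gamma^t\sqrt m\le\zeta\gamma^{2K},\qquad
\rho^t\ge\rho^{2K+1}(\zeta/\sqrt m)^{1-\alpha}\ge\tfrac12\gamma^{2K}\,\zeta\,m^{(\alpha-1)/2}.
\end{equation}

\smallskip\noindent\emph{The environment.}
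The entry states are the pairs $i=(g,j)\in I=[G]\times[m]$. Let the vectors $e_i$, for $i\in I$, and $e'_{g,v}$, for $g\in[G]$ and $v\in\{\pm1\}^m$, together form an orthonormal basis. A life has three stages.
\begin{enumerate}[(a)]
\item At the entry state $i=(g,j)$, the action $a$ selects the sign $b=\sgn(a)$. The feature is $\varphi=\kappa_0b\,e_i$.
\item At each age $s=1,\dots,t-1$, the agent is in the corridor state $(i,b,s)$. Actions have no effect, and $\varphi=\kappa_sb\,e_i$.
\item From age $t$ on, the agent plays consecutive rounds of length $2K$. The state is $(i,b,\mathbf a)$, where $\mathbf a$ is the string of fewer than $2K$ actions already taken in the current round. Each round starts and ends at $(i,b,\emptyset)$. In its first $K$ steps $\varphi=0$, and the actions spell a word $v\in\{\pm1\}^m$ through the map $\word$. In each of its last $K$ steps, the action $a$ has the feature
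\[
\varphi=\sgn(a)\,1_{\{v_j\ne b\}}\,e'_{g,v}.
\]
\end{enumerate}
This defines $f$ and $\varphi$ on a finite state space. The kernel is given by \eqref{eq:kernel}.

\smallskip\noindent\emph{The experts.}
For $(w,\sigma)$, write $w_g=(w_{g,1},\dots,w_{g,m})$ and let $r_E=r_\theta$ with
\[
\theta=\eta\sum_{i\in I}w_ie_i+u\,\sigma\sum_{g\in[G]}e'_{g,w_g},\qquad
u=\frac1{\sqrt{2G}},\qquad\eta=\frac{u}{\sqrt m}.
\]
Then $\|\theta\|=1$. For the rest of the proof, $U$ and $\Delta$ refer to the payoff.

If $b=w_i$, every word with $v_j\ne b$ differs from $w_g$. All payoffs in stage (c) are then zero. If $b\ne w_i$, it is optimal to spell $w_g$ and then play the sign $\sigma$, which pays $u$ in each of the last $K$ steps of a round. Hence
\begin{equation}\label{eq:round}
(1-\gamma^{2K})\,U(i,-w_i,\emptyset)=u\sum_{s=K}^{2K-1}\gamma^s\ge uK\gamma^{2K}.
\end{equation}
At the entry state $i$, the sign $w_i$ therefore has value $\eta\kappa(\gamma)$. The other sign has value at most $-\eta\kappa(\gamma)+\gamma^tu/(1-\gamma)$. By \eqref{eq:kappa} and \eqref{eq:delay}, the sign $w_i$ is optimal.

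Let $\pi_E$ play a fixed action of sign $w_i$ at $i$, and a fixed action in the corridors. In stage (c) with $b=w_i$, let it repeat a fixed string of $2K$ actions, depending only on $b$, whose word is $(b,\dots,b)$. At the remaining states, let it play optimally. All gaps along its life vanish, so \eqref{eq:gap} shows that it forms an MFE with its invariant distribution. Its life from $i$ depends only on $(i,w_i)$, so Proposition~\ref{prop:guess} applies.

The expert has $\varphi=0$ throughout stage (c). The stationary mean of $\varphi$ is thus $(1-\rho)\kappa(\rho)|I|^{-1}\sum_iw_ie_i$. For the second choice of weights this is zero, and $\phi_E$ is the constant function $1/2$ for every $(w,\sigma)$. In that case, giving $\phi_E$ to the estimator conveys no information.

\smallskip\noindent\emph{The risk.}
Draw $(w,\sigma)$, the data, and a life under $\hat\pi$ as in Proposition~\ref{prop:guess}. Let $\Omega$ be the event that this life has the wrong sign. On $\Omega$, the gaps in the round that starts at age $s_l=t+2Kl$ telescope:
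\[
\sum_{s=0}^{2K-1}\gamma^s\Delta(y_{s_l+s},a_{s_l+s})
=(1-\gamma^{2K})\,U(y_{s_l})-\sum_{s=0}^{2K-1}\gamma^s\langle\theta,\varphi(y_{s_l+s},a_{s_l+s})\rangle .
\]
The last sum is $\sigma$ times a function of $w$ and the life. Since $\Omega$ is also determined by $w$ and the life, that sum has mean zero on $\Omega$. By \eqref{eq:round}, together with $\rho\ge\gamma$, $\Delta\ge0$, and $\Pr(\Omega)\ge1/4$, we get
\[
E\bigg[\sum_{s=0}^{2K-1}\rho^s\Delta(y_{s_l+s},a_{s_l+s})\bigg]\ge\frac14\,uK\gamma^{2K}.
\]
We now sum over the rounds in \eqref{eq:gap} and use $1-\rho^{2K}\le2K(1-\rho)$:
\[
E\big[\cE_{r_E}(\hat\pi,\hat\mu)\big]\ge\frac12\cdot\frac{(1-\rho)\rho^t}{1-\rho^{2K}}\cdot\frac{uK\gamma^{2K}}4
\ge\frac{\gamma^{2K}}{16}\,\rho^tu
\ge\frac{\gamma^{4K}}{32\sqrt8}\,\zeta\,\sqrt{\frac{m^\alpha}{n}}.
\]
The last step uses \eqref{eq:delay} and $u\ge\sqrt{m/(8n)}$. By \eqref{eq:alpha}, we have $K\lfloor\log_2A\rfloor\ge\log A/(2(1-\gamma))\ge\alpha D/2$. Hence $m\ge\alpha D_n/2$, and $m^{\alpha/2}\ge\frac23D_n^{\alpha/2}$. Since $\gamma^K\ge1/26$ and the worst-case risk is at least the average risk, the proof is complete.
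\end{proof}

\section{Certificate Minimization Algorithm}

We now give an estimator that matches Theorem~\ref{thm:lower}. It applies to every environment and expert satisfying Assumption~\ref{ass}. In particular, policies other than $\pi_E$ need not mix.

Let $\tau=\lceil1/(1-\rho)\rceil$, and keep only the observations at times $0,\tau,2\tau,\dots$ of each trajectory. Their number is $N=\sum_i(1+\lfloor T_i/\tau\rfloor)$. Since $1\le(1-\rho)\tau\le2$, we have
\[
\rho^\tau\le e^{-1},\qquad n/3\le N\le n.
\]
Let $F$ be a Hilbert space valued function of $(x,a)$ with $\|F\|\le1$ on $\supp\mu_E\times\sA$. Denote its average over the kept observations by $\hat F$ and its stationary mean by $\bar F$. For two observations $z,z'$ that are $l\tau$ steps apart in one trajectory, with $z$ the earlier one, Assumption~\ref{ass}(iii) gives
\[
|E\langle F(z)-\bar F,F(z')-\bar F\rangle|=|E\langle F(z),E[F(z')|z]-\bar F\rangle|\le M\rho^{l\tau-1}\le2Me^{-l}.
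\]
Summing these covariances yields $E\|\hat F-\bar F\|^2\le(1+4M/(e-1))/N\le3M/N$. Therefore,
\begin{equation}\label{eq:var}
E\|\hat F-\bar F\|\le3\sqrt{M/n}.
\end{equation}

Let $\nu$ be the empirical distribution of the kept states. Set $\hat\phi=\phi_E$ if $\phi_E$ is given. Otherwise, let $\hat\phi$ be the average of $\Phi(x,a,\nu)$ over the kept observations. For an integer $t\ge0$, define the \emph{certificate} of a consistent pair by
\begin{equation}\label{eq:cert}
\cC(\pi,\mu)\triangleq\beta^{-t}\Big(\|\nu\psi_{\pi,\mu}-\hat\phi\|+\ell\|\mu-\nu\|_2\Big)+\sup_{\|h\|\le1}(\mu-\nu)P_{\pi,\mu}^tR^h_{\pi,\mu}.
\end{equation}
The first term matches features from the observed states, where the expert is known to act optimally. The second term limits how much more regret the long-run population $\mu$ can have than the population reached from $\nu$ in $t$ steps. It is nonnegative, as $h=0$ is allowed.

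\begin{algorithm}[H]
\caption{Certificate Minimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} environment, dataset $\cD$, constants $\beta,\rho,\ell$, delay $t$
\STATE Keep every $\tau$-th observation, and compute $\nu$ and $\hat\phi$
\STATE \textbf{Return:} a minimizer $(\hat\pi,\hat\mu)$ of $\cC$ over the consistent pairs
\end{algorithmic}
\end{algorithm}

A minimizer exists because $\cC$ is continuous and the consistent pairs form a nonempty compact set.

\begin{proposition}\label{prop:cert}
Almost surely, the output of Algorithm~\ref{alg} satisfies $\cE_{r_E}(\hat\pi,\hat\mu)\le2\,\cC(\pi_E,\mu_E)$.
\end{proposition}

\begin{proof}
Let $(\pi,\mu)$ be consistent, and write $P=P_{\pi,\mu}$ and $R=R^{r_E}_{\pi,\mu}$. By invariance and \eqref{eq:super},
\[
\cE_{r_E}(\pi,\mu)=\nu P^tR+(\mu-\nu)P^tR\le\beta^{-t}\,\nu R+\sup_{\|h\|\le1}(\mu-\nu)P^tR^h_{\pi,\mu}.
\]
The expert's regret is nonnegative and has $\mu_E$-mean zero. It therefore vanishes on $\supp\mu_E$, which contains $\supp\nu$. For $x$ in this set, \eqref{eq:lip} gives
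$\max_{\pi'}\langle r_E,\psi_{\pi',\mu}(x)\rangle\le\langle r_E,\psi_E(x)\rangle+\ell\|\mu-\mu_E\|_2$. Hence
\[
\nu R\le\|\nu\psi_E-\nu\psi_{\pi,\mu}\|+\ell\|\mu-\mu_E\|_2 .
\]
Applying the triangle inequality through $\hat\phi$ and $\nu$, we obtain $\cE_{r_E}(\pi,\mu)\le\cC(\pi,\mu)+\cC(\pi_E,\mu_E)$. The claim follows because $(\pi_E,\mu_E)$ is a candidate in the minimization.
\end{proof}

It remains to bound the expert's certificate. Its second term is an empirical process of optimal value functions, which are nonlinear in $h$. These depend only on the projection of $h$ onto the finite-dimensional space $\cH_0=\operatorname{span}\{\Phi(x,a,\mu_E):x\in\sX,\,a\in\sA\}$. Let $\sg$ be a standard Gaussian vector in $\cH_0$. For $W\ge1$, call a seminorm $q$ on $\cH_0$ \emph{$W$-admissible} if
\[
q(h)\le\|h\|\ \text{ for all }h,\qquad E[q(\sg)^2]\le W.
\]
By Minkowski's inequality, a nonnegative combination of $W$-admissible seminorms with total weight at most one is $W$-admissible. Define
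\[
q_x(h)\triangleq\max_\pi|\langle h,\psi_{\pi,\mu_E}(x)\rangle|.
\]
The next proof fixes the transition noise in advance, as in the trajectory trees of \cite{KeMaNg99}.

\begin{proposition}\label{prop:width}
For every $x\in\sX$, the seminorm $q_x$ is $6D$-admissible.
\end{proposition}

\begin{proof}
Clearly $q_x(h)\le\|h\|$. Realize each transition as a function of the current state, the action, and an independent uniform variable $\omega_s$. Given $\omega=(\omega_s)_{s\ge0}$ and $x(0)=x$, the pair $(x(s),a(s))$ lies in a set $S_s(\omega)$ that has at most $A^{s+1}$ elements and does not depend on the policy. By Jensen's inequality,
\[
q_x(h)^2\le(1-\beta)\sum_{s\ge0}\beta^s\,E_\omega\Big[\max_{(y,a)\in S_s(\omega)}\langle h,\Phi(y,a,\mu_E)\rangle^2\Big].
\]
A centered Gaussian variable $Z$ of variance at most one has $Ee^{Z^2/4}\le\sqrt2$. For $J\ge2$, the expected maximum of the squares of at most $J$ such variables is thus at most $4\log(\sqrt2J)\le6\log J$. Therefore,
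$E[q_x(\sg)^2]\le6(1-\beta)\log A\,\sum_{s\ge0}(s+1)\beta^s=6D$.
\end{proof}

The following deviation bound combines two known techniques, PAC-Bayesian chaining \cite{AuBo07} and the exponential supermartingale of \cite{BeTo08}. We prove it in the form that we need.

\begin{proposition}\label{prop:chain}
For each $h\in\cH_0$, let $\xi_1(h),\dots,\xi_N(h)$ be martingale differences with respect to one filtration $(\cF_i)$ on a finite probability space. Suppose that $|\xi_i(h)-\xi_i(h')|\le q^{(i)}(h-h')$ for all $h,h'$, where the $q^{(i)}$ are random $W$-admissible seminorms and $1\le W\le N$. Then
\[
E\bigg[\sup_{\|h\|\le1}\sum_{i=1}^N\xi_i(h)\bigg]\le11\sqrt{NW}\,\log\frac{eN}{W}.
\]
\end{proposition}

\begin{proof}
Put $Z(h)=\sum_i\xi_i(h)$. For fixed $h,h'$, let $\delta_i=\xi_i(h)-\xi_i(h')$ and
\[
S(h,h')=\frac12\sum_{i=1}^N\big(\delta_i^2+E[\delta_i^2|\cF_{i-1}]\big).
\]
We have $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, because the derivative of $\log(1+y+y^2/2)-y+y^2/2$ has the sign of $y$. Successive conditioning then gives, for every $\lambda>0$,
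\begin{equation}\label{eq:mgf}
E\big[e^{X(h,h')}\big]\le1,\qquad X(h,h')\triangleq\lambda\big(Z(h)-Z(h')\big)-\lambda^2S(h,h').
\end{equation}

Let $J=\lceil\frac12\log_2(N/W)\rceil$ and $\epsilon_j=2^{-j}W^{-1/2}$. Take independent copies $\sg_{-1},\dots,\sg_J$ of $\sg$, and let $E_\sg$ denote integration over them only. For $\|h\|\le1$, define
\[
h_{-1}=\epsilon_0\sg_{-1},\qquad h_j=h+\epsilon_j\sg_j\quad(0\le j\le J).
\]
Let $Q_{j,h}$ be the law of $(h_j,h_{j-1})$. Then $\KL(Q_{j,h}\|Q_{j,0})\le\epsilon_j^{-2}=4^jW$. The difference $h_j-h_{j-1}$ is distributed as $\sqrt5\,\epsilon_j\sg$ for $j\ge1$, and as $h+\sqrt2\,\epsilon_0\sg$ for $j=0$. So every $W$-admissible $q$ satisfies $E_\sg[q(h_j-h_{j-1})^2]\le6\cdot4^{-j}$. It follows that $E_\sg S(h_j,h_{j-1})\le6N4^{-j}$ at every sample point.

The Donsker--Varadhan inequality gives
\[
E_\sg X(h_j,h_{j-1})\le\KL(Q_{j,h}\|Q_{j,0})+\log\int e^X\,dQ_{j,0}.
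\]
The last term does not depend on $h$, and its expectation is nonpositive by Jensen's inequality and \eqref{eq:mgf}. Choosing $\lambda=4^j\sqrt{W/(6N)}$, we obtain
\[
E\Big[\sup_{\|h\|\le1}E_\sg\big[Z(h_j)-Z(h_{j-1})\big]\Big]\le6\lambda N4^{-j}+\frac{4^jW}{\lambda}\le5\sqrt{NW}.
\]
The variable $E_\sg Z(h_{-1})$ does not depend on $h$ and has mean zero. Also, $|Z(h)-E_\sg Z(h_J)|\le N2^{-J}\le\sqrt{NW}$. Summing over $j=0,\dots,J$ gives the bound $(5J+6)\sqrt{NW}$, and $5J+6\le11\log(eN/W)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that all $q_x$ are $W$-admissible. Put $W_n=\min\{W,n\}$ and $B=\sqrt{W_n}\log(en/W_n)$. Run Algorithm~\ref{alg} with $t=\lceil\log(B/\alpha)/\log(1/\gamma)\rceil$. Then
\[
E\big[\cE_{r_E}(\hat\pi,\hat\mu)\big]\le C\,(\zeta+\ell)\,\frac{B^\alpha}{\sqrt n},
\]
where $C$ depends only on $M$, and $\zeta=\alpha$ if $\phi_E$ is given and $\zeta=1$ otherwise. In particular, the upper bounds in \eqref{eq:main1} and \eqref{eq:main2} hold.
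\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cert}, it suffices to bound $E[\cC(\pi_E,\mu_E)]$. We begin with the first term of \eqref{eq:cert}. For $x\in\supp\mu_E$, mixing and \eqref{eq:alpha} give
\[
\|\psi_E(x)-\phi_E\|\le(1-\beta)\sum_{s\ge0}\beta^sM\rho^s\le2M\alpha .
\]
Thus \eqref{eq:var} yields $E\|\nu\psi_E-\phi_E\|\le6M\alpha\sqrt{M/n}$. Applied to the indicator vector of the state, it yields $E\|\nu-\mu_E\|_2\le3\sqrt{M/n}$. If $\phi_E$ is not given, we also apply it to $\Phi(\cdot,\cdot,\mu_E)$ and use $L_\Phi\le\ell$ to get $E\|\hat\phi-\phi_E\|\le3(1+\ell)\sqrt{M/n}$. In both cases,
\begin{equation}\label{eq:first}
E\big[\|\nu\psi_E-\hat\phi\|+\ell\|\mu_E-\nu\|_2\big]\le9M^{3/2}\,\frac{\zeta+\ell}{\sqrt n}.
\end{equation}

For the second term, define for $x\in\supp\mu_E$ and $s\ge0$
\[
Y^s_h(x)\triangleq\sum_y\big(\mu_E(y)-P_E^s(x,y)\big)R^h_E(y).
\]
The quantity to be bounded is $\sup_{\|h\|\le1}\nu Y^t_h$. Note that $\mu_EY^s_h=0$ and $P_E^\tau Y^s_h=Y^{s+\tau}_h$. Moreover, $|R^h_E(y)-R^{h'}_E(y)|\le2q_y(h-h')$. So the increments of $h\mapsto Y^s_h(x)$ are bounded by $2M\rho^s$ times a $W$-admissible seminorm.

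Let $z_0,\dots,z_L$ be the kept states of one trajectory, and put $\Gamma_{l,h}=\sum_{j=0}^{L-l}Y_h^{t+j\tau}$. Then $\Gamma_{l,h}=Y^t_h+P_E^\tau\Gamma_{l+1,h}$ with $\Gamma_{L+1,h}=0$. Hence
\[
\sum_{l=0}^LY^t_h(z_l)=\Gamma_{0,h}(z_0)+\sum_{l=1}^L\big(\Gamma_{l,h}(z_l)-P_E^\tau\Gamma_{l,h}(z_{l-1})\big).
\]
The $L+1$ terms on the right are martingale differences. Since $\sum_{j\ge0}\rho^{j\tau}\le2$, the increments of each term in $h$ are bounded by $8M\rho^t$ times a $W$-admissible seminorm. Concatenating the independent trajectories expresses $N\nu Y^t_h$ as a sum of $N$ such differences.

If $W\le N$, Proposition~\ref{prop:chain} and $n/3\le N\le n$ now give
\begin{equation}\label{eq:second}
E\Big[\sup_{\|h\|\le1}\nu Y^t_h\Big]\le88\sqrt3\,M\rho^t\frac{B}{\sqrt n}.
\end{equation}
If $W>N$, then $B\ge\sqrt{n/3}$. In this case \eqref{eq:second} follows from $|Y^t_h|\le2M\rho^t$, which holds because $0\le R^h_E\le2$ for $\|h\|\le1$.

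Finally, the choice of $t$ and \eqref{eq:alpha} imply
\[
\beta^{-t}\le2(B/\alpha)^\alpha\le3B^\alpha,\qquad
\rho^tB\le(\alpha/B)^{1-\alpha}B\le\tfrac32\,\alpha B^\alpha .
\]
Combining these with \eqref{eq:first} and \eqref{eq:second} proves the bound. By Proposition~\ref{prop:width} we may always take $W=6D$, and then $B\le\sqrt{6D_n}\log(en/D_n)$.
\end{proof}

\begin{remark}
The complexity of the RKHS enters through $W$. Each $\psi_{\pi,\mu_E}(x)$ is a convex combination of features. So one may also take any $W\ge1$ that bounds $E\max_{x,a}\langle\sg,\Phi(x,a,\mu_E)\rangle^2$, for instance $W=\dim\cH$ or $W=6\log(|\sX|A)$. In a fixed finite game, the risk is therefore eventually at most of order $n^{-1/2}$ up to a logarithm. The exponentially large games in our lower bounds are needed for the slow rate.
\end{remark}

\section{Extension to a Known Mean-Field Distribution}

We now suppose that $\mu_E$ is given. In this case a small modification of $\mathbf{(OPT_1)}$ is minimax optimal. We then show that an estimate of $\mu_E$ cannot play the same role.

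\begin{theorem}\label{thm:known}
We have $1/(4\sqrt{3n})\le\cR^\mu\le6\sqrt{M/n}$.
\end{theorem}

\begin{proof}
Let $\hat\phi$ be the average of $\Phi(x,a,\mu_E)$ over the kept observations. Among the policies $\pi$ for which $(\pi,\mu_E)$ is consistent, let $\hat\pi$ minimize $\|\mu_E\psi_{\pi,\mu_E}-\hat\phi\|$. Ties may be broken by maximum causal entropy. Since $\pi_E$ is optimal and is a candidate,
\[
\cE_{r_E}(\hat\pi,\mu_E)=\langle r_E,\phi_E-\mu_E\psi_{\hat\pi,\mu_E}\rangle\le2\|\hat\phi-\phi_E\|.
\]
The upper bound follows from \eqref{eq:var}.

For the lower bound, take the renewal game with $\sX=I=[m]$, $m=\lceil2n\rceil\le3n$, and $f(i,a)=i$. In \eqref{eq:kernel}, let $\varphi(i,a)=\sgn(a)e_i$ and $\theta=m^{-1/2}\sum_iw_ie_i$. The expert plays a fixed action of sign $w_i$ at $i$. Then $\mu_E$ is uniform for every $w$ and conveys no information. An action of the wrong sign has gap $m^{-1/2}$ under $r_\theta$. Propositions~\ref{prop:renewal} and~\ref{prop:guess} give an average risk of at least $m^{-1/2}/4$.
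\end{proof}

The smoothness constant in \cite[Proposition 5.1]{source} refers to the norm of $\mathbb R^{\sX}\times\cH$ and does not depend on $|\sX|$. The next result shows that there is no corresponding stability bound for the equilibrium. It also explains why we measure the error by exploitability.

\begin{proposition}\label{prop:unstable}
For every $m\ge1$, there is a renewal game with two actions and $\dim\cH=2$ that has the following properties.
\begin{enumerate}[(i)]
\item There are an expert and a distribution $\mu'$ with $\|\mu'-\mu_E\|_2\le m^{-1/2}$ such that $\mathbf{(OPT_1)}$ with the inputs $(\mu',\phi_E)$ is feasible, and every feasible policy $\pi$ has $\cE_{r_E}(\pi,\mu')=\rho(1-\rho)(1-\beta)$.
\item If $m\ge2n$, then for every estimator there is an expert for which the solution $\pi^*$ of $\mathbf{(OPT_1)}$ satisfies
\[
E\Big[\sum_x\mu_E(x)\,\|\hat\pi(\cdot|x)-\pi^*(\cdot|x)\|_1\Big]\ge\frac{1-\rho}2 .
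\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I=[m]$ and $\sA=\{\pm1\}$. Under $f$, the action $b$ at $i$ leads to a state $(i,b)$, and all other moves lead to a sink $\partial$. Let the scalar feature $\varphi$ equal $\rho b$ for the action $b$ at $i$, equal $-b$ at the state $(i,b)$, and vanish at $\partial$. Its stationary mean is zero under every policy, so all consistent pairs have the same feature expectation. Let $\pi_w$ play $w_i$ at $i$ and $+1$ elsewhere, and let $\mu_w$ be its invariant distribution. Since $\mu_w(i,-w_i)=0$, every policy consistent with $\mu_w$ plays $w_i$ at $i$.

For (i), take $r_E=(1+\varphi)/2$. The action $-1$ has gap $\rho-\gamma$ at entry states, and all other gaps vanish. Let the expert be given by $w\equiv1$, and let $\mu'=\mu_{-w}$. Then $\|\mu'-\mu_E\|_2=\rho(1-\rho)\sqrt{2/m}\le m^{-1/2}$, and \eqref{eq:gap} gives the stated exploitability.

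For (ii), take $r_E\equiv1/2$, so that every $(\pi_w,\mu_w)$ is an MFE. The solution $\pi^*$ plays $w_i$ at $i$, and the entry states have total mass $1-\rho$. Proposition~\ref{prop:guess} then gives an average error of at least $(1-\rho)\cdot2\cdot\frac14$.
\end{proof}

\section{Gaussian Kernel Example}

The kernel in Theorem~\ref{thm:lower} was designed so that the bound is uniform in $\beta$, $\rho$, and $A$. The exponent itself does not require a special kernel. Label states and actions by consecutive integers, and consider the Gaussian kernel of bandwidth $1/2$ from the numerical example of \cite{source}:
\begin{equation}\label{eq:gauss}
k\big((x,a,\mu),(x',a',\mu')\big)=\exp\big(-2|x-x'|^2-2|a-a'|^2-2\|\mu-\mu'\|_2^2\big).
\end{equation}
Since $2-2e^{-2y^2}\le4y^2$, it satisfies Assumption~\ref{ass} with $L_\Phi=2$.

\begin{theorem}
Restrict the supremum defining $\cR$ to the kernel \eqref{eq:gauss} and to transitions that do not depend on $\mu$, so that $\ell=2$, and allow any number of actions. The resulting minimax risk lies between
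\[
\frac{1-\rho}{2000}\,n^{-(1-\alpha)/2}\qquad\text{and}\qquad C\,n^{-(1-\alpha)/2},
\]
where $C$ depends only on $M$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $W=\max\{6D,n\}$.

For the lower bound, let $\mu_0$ be uniform on $\sX$, and let $\Sigma$ be the Gram matrix of the points $(x,a,\mu_0)$. It is a tensor product of two matrices. By Gershgorin's theorem, the eigenvalues of each are at least $1-2\sum_{j\ge1}e^{-2j^2}>0.72$. So the eigenvalues of $\Sigma$ exceed $1/2$. For any table $\bar r:\sX\times\sA\to[0,\infty)$, the function
\[
r(x,a,\mu)=\bar r(x,a)\,e^{-2\|\mu-\mu_0\|_2^2}
\]
is the combination of the features $\Phi(x,a,\mu_0)$ with coefficients $\Sigma^{-1}\bar r$. Hence $\|r\|^2\le2\|\bar r\|_2^2$. The rewards $r$ and $\bar r$ have the same equilibria, and $\cE_r\ge e^{-2}\cE_{\bar r}$ because $\|\mu-\mu_0\|_2\le1$.

Let $m=\lceil2n\rceil$, $I=[m]$, and $t=\lceil\log\sqrt m/\log(1/\gamma)\rceil\ge1$. Identify $\sA$ with $\{\pm1\}^{m+1}$, let $\sgn(a)$ be the first coordinate of $a$, and fix an action $a^\circ$. An agent who chooses the sign $b$ at $i$ passes through the states $(i,b,1),\dots,(i,b,t)$. From $(i,b,t)$, the action $a$ leads to a state $o_a$ if its $i$-th coordinate differs from $b$, and to a sink $\partial$ otherwise. All moves from $o_a$ and $\partial$ lead to $\partial$. Define
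\[
\bar r\big((i,w_i,1),a^\circ\big)=\frac1{2\sqrt m}\quad(i\in I),\qquad\bar r\big(o_{(w,\sigma)},a^\circ\big)=\frac12,
\]
and let $\bar r=0$ elsewhere. Then $\|\bar r\|_2^2=1/2$, so $\|r\|\le1$.

At $i$, the sign $w_i$ makes $o_{(w,\sigma)}$ unreachable within the life and has value $\gamma/(2\sqrt m)$. The other sign has value $\gamma^{t+1}/2$, which is no larger. So playing a fixed action of sign $w_i$ at $i$ and $a^\circ$ elsewhere defines an expert, and Proposition~\ref{prop:guess} applies. At $(i,-w_i,t)$, every action other than $(w,\sigma)$ has gap $\gamma/2$. The learner has the wrong sign with probability at least $1/4$, and then misses $\sigma$ with probability $1/2$. By \eqref{eq:gap}, the average risk is at least
\[
e^{-2}(1-\rho)\,\rho^t\,\frac{\gamma}{16}.
\]
The claim follows from $\gamma\ge1/4$ and $\rho^t\ge\frac12(3n)^{-(1-\alpha)/2}$.
\end{proof}

\section{Conclusion}

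We determined how accurately an equilibrium of a discounted stationary MFG with an RKHS reward can be recovered from finitely many demonstrations. Over all finite games with bounded coupling, the minimax exploitability is of order $n^{-\log\rho/(2\log(\beta\rho))}$. For a fixed number of actions, the sample complexity carries a fractional power of $\log A/(1-\beta)$. Of the two statistics that kernel based maximum entropy IRL takes as known, the mean-field distribution is the one responsible for this loss.

Three questions remain. When $n$ is much larger than $D$, our bounds differ by the factor $(\log(en/D))^\alpha$. We have not shown that the dependence on the coupling constant $\ell$ is sharp, and $\ell$ grows with the horizon when the transitions depend on the population. Finally, Algorithm~\ref{alg} involves a nonconvex minimization, and we do not know whether the optimal rate can be attained by an efficient method such as a gradient scheme based on soft Bellman equations.

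\end{document}
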